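\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\corr}{\operatorname{corr}}

\title{\bfseries The Price of Allowing Compositional Changes\\ in Triple Difference Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the triple difference framework with repeated cross-sections, assuming no compositional changes removes the rate conditions on outcome levels in favor of conditions on outcome trends. We determine how much of this benefit remains when the assumption is true but is not imposed. We work with bounded outcomes, strict positivity, otherwise arbitrary propensity scores, and an arbitrary covariate distribution on $[0,1]^k$. Levels and trends have known H\"older smoothness $\beta$ and $\gamma$. Let $a=\beta/k$ and $b=\min\{\gamma/k,1/2\}$. Among confidence intervals that are valid under compositional changes, the smallest worst-case expected length over laws without such changes is $n^{-\theta+o(1)}$, where
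\[
\theta=\min\Big\{b,\ \frac{4ab}{a+2b}\Big\}.
\]
This holds for all $\beta,\gamma>0$ and all $k$. Imposing the assumption gives the exponent $b$, so dropping it leaves the exponent unchanged exactly when $a\ge 2b/3$. When $\beta<k/3$, length of order $n^{-2\beta/(k+\beta)}$ is unavoidable even in a partially linear model with a constant effect. The lower bounds use discrete covariates. The upper bound estimates trends from closely matched pairs and bounds their bias by a statistic computed from the same kind of pairs.
\end{abstract}

\section{Introduction}

The triple difference framework compares the evolution of outcomes across two eligibility groups and two domains. With repeated cross-sections, different units are sampled in the two periods, and a change in who is sampled can look like a change in outcomes. It is therefore common to assume \emph{no compositional changes}, meaning that covariates and group indicators have the same joint distribution in both periods \cite{abadie,sz}.

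Akbari, Kiyavash and Ghassami \cite{akg} developed semiparametric triple difference estimators with and without this assumption. The two sets of guarantees differ in an important way. Without the assumption, convergence rates are required for the outcome regression in each period. With it, the only outcome regressions that need a rate are the differences between periods, which we call \emph{trends}. The baseline regressions, which we call \emph{levels}, need none. This matters because levels can be much more complicated than trends. Wages, for example, may vary irregularly with worker characteristics while wage growth varies smoothly.

The assumption concerns observed variables, so one could hope to check it from the data and have both guarantees. That is, one could look for a confidence interval that is valid under arbitrary compositional changes, and that needs only smooth trends in order to be short when no change has occurred. We determine how far such an improvement can go. Our model has bounded outcomes, strict positivity, $\beta$-H\"older levels and $\gamma$-H\"older trends on $[0,1]^k$, with known smoothness parameters. The propensity scores and the covariate distribution are otherwise unrestricted. Write $a=\beta/k$ and $b=\min\{\gamma/k,1/2\}$.

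On the negative side, we show that the improvement is impossible when $a<2b/3$. Every valid interval then has expected length at least of order $n^{-4ab/(a+2b)}$ at some law without compositional changes. This is polynomially larger than the length $n^{-b+o(1)}$ available to a researcher who imposes the assumption. For $\beta<k/3$, the loss persists in the partially linear model with a constant treatment effect.

On the positive side, we construct a valid interval that attains the exponent $\min\{b,4ab/(a+2b)\}$ up to an arbitrarily small loss, for every smoothness and dimension. When $\beta>k/3$ and $\gamma>k/2$, its expected length is $O(n^{-1/2})$ uniformly over laws without compositional changes. This range includes $k/3<\beta<k/2$, where no valid interval has root-$n$ length over the whole model.

The new exponent comes from a tradeoff. Compositional changes at a fine scale are detected through an excess of close pairs of units from the same period. Other close pairs can mask this excess, but they also reveal the trend. The smoother the trend, the fewer masking pairs a hard instance can contain.

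\paragraph{Related literature.}
For difference-in-differences, Sant'Anna and Xu \cite{sx} computed the increase in asymptotic variance caused by allowing compositional changes, and proposed a Hausman-type test. Their inference requires accurately estimated nuisance functions, and the cost is then a constant factor. We find when the cost is a power of $n$, and which power. Lipkovitz \cite{lip} weakened the rate conditions for triple differences under a common covariate function and a factorization of the propensity scores. For $\beta<k/3$, our lower bound holds under both restrictions.

Requiring coverage on a large model and short length on a submodel is the formulation of \cite{cailow}. Armstrong and Koles\'ar \cite{ak} showed that treatment effect intervals that are valid conditionally on the design cannot shrink faster than $n^{-\beta/k}$. We require unconditional coverage and use the randomness of the design. Minimax estimation with rough nuisance functions was studied in \cite{r08,r09}, and with a smoother contrast in \cite{kbrw}.

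Several of our tools come from earlier work. Masking differences by heavy atoms is the standard lower bound device for testing closeness of two distributions on $K$ points, which takes order $K^{2/3}$ samples \cite{batu,cdvv,dk}; see \cite{doba} for the Wasserstein distance. The ratio $2/3$ in our boundary has this origin. Testing the covariate distributions alone suggests the exponent $3a/2$, whereas $4ab/(a+2b)$ is strictly larger whenever $a<2b/3$. Close pairs were used for variance estimation in \cite{r08}. Correcting them by interpolation at a coarser scale appears in Aronow and Lopatto \cite{al}, for densities bounded above and below. We handle arbitrary distributions through maximum-volume bases, also called barycentric spanners \cite{awk}. Our bias statistic is a localized form of the linear-time kernel statistic of \cite{gretton}. To our knowledge, neither the exponent nor an interval attaining it has appeared before.

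\paragraph{Organization.}
Section \ref{sec:setup} defines the model, and Section \ref{sec:main} states the main result. Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:upper} constructs the interval. The proofs are in the appendices.

\section{Problem Setting}\label{sec:setup}

We observe $n$ i.i.d.\ copies of $(G,D,T,X,Y)$ with law $p$. The binary variables $G$, $D$ and $T$ indicate eligibility, domain and period, and units with $G=D=T=1$ are treated. We assume $X\in[0,1]^k$ and $|Y|\le1$. Following \cite{akg}, write
\[
\pi_{g,d,t}(X)=p(G=g,D=d,T=t\mid X),\qquad \mu_{g,d,t}(X)=\E[Y\mid X,G=g,D=d,T=t],
\]
and $\mu_{g,d,\Delta}=\mu_{g,d,1}-\mu_{g,d,0}$. The parameter of interest is
\[
\psi=\sum_{g,d\in\{0,1\}}(-1)^{g+d}\,\E[\mu_{g,d,\Delta}(X)\mid G=D=T=1].
\]
It equals the average treatment effect on the treated under the identification assumptions of \cite[Section 3.2]{akg}. We study it as a functional of $p$.

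\subsection{The Model}

Let $H^s(L)$ be the set of functions on $[0,1]^k$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $\beta,\gamma,L>0$, $\epsilon\in(0,1/64)$ and $\alpha\in(0,1/2)$. These constants are known.

\begin{assumption}[Strict positivity]\label{as:pos}
$p(G=D=T=1)>\epsilon$. Almost surely on $\{\pi_{1,1,1}(X)>0\}$, the other seven propensity scores exceed $\epsilon$.
\end{assumption}

\begin{assumption}[Smooth levels and trends]\label{as:smooth}
For all $g,d$, the regressions have versions with $\mu_{g,d,0}\in H^\beta(L)$ and $\mu_{g,d,\Delta}\in H^\gamma(L)$.
\end{assumption}

\begin{assumption}[No compositional changes]\label{as:ncc}
$T$ is independent of $(X,G,D)$.
\end{assumption}

Let $\cP$ be the set of laws satisfying Assumptions \ref{as:pos} and \ref{as:smooth}, and let $\cP_0\subset\cP$ consist of those that also satisfy Assumption \ref{as:ncc}. As in \cite{akg}, $X$ need not have a density.

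\subsection{Two Notions of Optimal Length}

An interval $\mathcal I$, possibly randomized, is \emph{valid} on a set of laws if it contains $\psi$ with probability at least $1-\alpha$ under each of them. Define
\[
\cL_n^{\rm ncc}=\inf_{\mathcal I\text{ valid on }\cP_0}\ \sup_{p\in\cP_0}\E_p|\mathcal I|,
\qquad
\cL_n=\inf_{\mathcal I\text{ valid on }\cP}\ \sup_{p\in\cP_0}\E_p|\mathcal I|.
\]
Both quantities measure length when Assumption \ref{as:ncc} is true. In the first, the researcher relies on it. In the second, the interval must remain valid if it fails.

\section{The Optimal Length}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $a=\beta/k$ and $b=\min\{\gamma/k,1/2\}$. For all $\beta,\gamma>0$ and $k\ge1$,
\[
\cL_n^{\rm ncc}=n^{-b+o(1)},\qquad \cL_n=n^{-\theta+o(1)},\qquad \theta=\min\Big\{b,\frac{4ab}{a+2b}\Big\}.
\]
If $\beta>k/3$ and $\gamma>k/2$, then $\cL_n\asymp n^{-1/2}$.
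\end{theorem}

The first exponent does not involve the levels, in line with \cite[Section 4.2.1]{akg}. The two exponents agree if and only if $\beta\ge\frac23\min\{\gamma,k/2\}$. Below this boundary, $\theta$ increases strictly with $\beta$, and also with $\gamma$ until $\gamma=k/2$.

For example, take Lipschitz levels in dimension $k=6$. If the trends are also Lipschitz, both exponents are $1/6$. With $\gamma=2$, the exponent is $1/3$ when Assumption \ref{as:ncc} is imposed and $4/15$ when it is not. With $\gamma\ge3$, the two exponents are $1/2$ and $2/7$.

\section{Lower Bounds}\label{sec:lower}

Let $\cP_{\rm pl}\subset\cP$ be the partially linear submodel in which $\mu_{g,d,t}(x)=m(x)+c_{g,d,t}$ for a common function $m$ and constants $c_{g,d,t}$, and in which $G,D,T$ are independent given $X$.

\begin{theorem}\label{thm:lower}
Suppose $a<2b/3$. There is $c>0$ such that the following hold for all large $n$.
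\begin{enumerate}
\item[(i)] $\cL_n\ge c\,n^{-4ab/(a+2b)}$.
\item[(ii)] If $\gamma\ge k/2$, every interval valid on $\cP_{\rm pl}$ has expected length at least $c\,n^{-2\beta/(k+\beta)}$ at some law in $\cP_{\rm pl}\cap\cP_0$.
\end{enumerate}
\end{theorem}

The proof of (ii) compares two priors. Under the first, $(G,D,T)$ is uniform and independent of $X$, and the effect is of order $n^{-2\beta/(k+\beta)}$. Under the second, the mean outcome depends on $X$ alone and the effect is zero. No test reliably distinguishes them, so pretesting Assumption \ref{as:ncc} cannot avoid the bound.

\begin{remark}
The covariate distributions in this proof are discrete and far from uniform. We do not claim the same lower bound when $X$ is known to have a bounded density.
\end{remark}

We next record two benchmarks, which follow from known techniques. The first uses moment matching, as in the analysis of discrete covariates in \cite{zeng}. The second is a version of the rate in \cite{r08,r09}.

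\begin{proposition}\label{prop:ncc}
For every $\xi>0$ there is $c>0$ with $\cL_n^{\rm ncc}\ge c\max\{n^{-1/2},n^{-(1+\xi)\gamma/k}\}$ for all large $n$.
\end{proposition}

\begin{proposition}\label{prop:worst}
If $\beta<k/2$, there is $c>0$ such that for all large $n$, every interval valid on $\cP$ satisfies $\sup_{p\in\cP}\E_p|\mathcal I|\ge c\,n^{-2\beta/(k+2\beta)}$.
\end{proposition}

Thus, for $\beta<k/2\le\gamma$, an optimal interval must be polynomially shorter on $\cP_0$ than it is in the worst case.

\section{An Interval Attaining the Exponent}\label{sec:upper}

Fix a group $(g,d)$ and write $\mu=\mu_{g,d,0}$ and $\Delta=\mu_{g,d,\Delta}$. Let $Q$ be the law of $X$ among the treated, and write $Qf=\int f\,dQ$. It suffices to construct an interval for $\vartheta=Q\Delta\in[-2,2]$ with coverage $1-\alpha/4$. The signed sum of the four intervals is then valid for $\psi$.

Let $P$ be the law of $(X,Z,Y)$ obtained by drawing a fair sign $Z$ and then drawing $(X,Y)$ from the cell $(g,d,(1+Z)/2)$. We also write $P$ for its $X$-marginal. By Assumption \ref{as:pos}, every cell has probability at least $\epsilon^2$. Moreover,
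\begin{equation}\label{eq:basic}
Q\le2\epsilon^{-2}P,\qquad \E_P[Y\mid X,Z]=\mu(X)+1\{Z=1\}\Delta(X).
\end{equation}
Under Assumption \ref{as:ncc}, $Z$ is independent of $X$.

All polynomials below have degree at most $\lceil\max\{\beta,\gamma\}\rceil$. Let $q$ be the dimension of this space and $\phi(x)\in\mathbb R^q$ the vector of monomials. Fix a small $\kappa>0$. The main tuning parameter is $u$, the $k$-th power of a positive integer, with $u\le n^{1-\kappa}$. Set
\[
M=n/u,\quad \delta=n^{-\kappa},\quad \Lambda=n^{(2q+3)\kappa},\quad I=\lceil1/\kappa\rceil,
\]
\[
\bar a=\min\{a,1/2\},\qquad \bar b=\min\{\gamma/k,1\},\qquad \varrho=(\sqrt M/n^2)^{\bar a}.
\]
The procedure uses order $M$ matched pairs. Constants $c,C,C_1,C_2$ depend only on $k,\beta,\gamma,L,\epsilon,\alpha,\kappa$.

By tossing coins and taking unused observations from the appropriate cells, we form $2I+2$ independent batches from $P$ and one from $Q$. Each has size $N=\lfloor\epsilon^2n/(4I+6)\rfloor$. If any step runs out of observations, the procedure \emph{aborts} and returns $[-2,2]$.

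\subsection{Stratification}

Close pairs occur where $P$ is concentrated, so their locations need not resemble a sample from $P$. We therefore build strata within which any point is an adequate representative. Write $\osc_Af=\sup_Af-\inf_Af$.

\begin{lemma}\label{lem:strata}
From $I+1$ batches one can construct disjoint sets $A$, cubes $\Omega_A$ with $A\subset\Omega_A\subset[0,1]^k$, points $x_A\in A$ and numbers $p_A$ with the following properties. For large $n$, they hold with probability at least $1-C/n$, whatever the distribution of $X$.
\begin{enumerate}
\item[(i)] $p_A\ge n^\kappa/M$ and $P(A)/3\le p_A\le3P(A)$.
\item[(ii)] $P\big((\bigcup A)^c\big)+\sum_Ap_A|\Omega_A|\le C\Lambda/M$, where $|\Omega_A|$ denotes volume.
\item[(iii)] $\sum_Ap_A\osc_Af\le C_1\delta\sum_Ap_A|f(x_A)|+C\Lambda M^{-\bar b}$ for every $f\in H^\gamma(L)$.
\end{enumerate}
\end{lemma}

\subsection{Matched Pairs and Their Bias}

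Divide $\Omega_A$ into $u$ equal cubes, called \emph{patches}, and each patch into $u$ equal cubes, called \emph{bins}. A \emph{block} consists of $32qu$ independent draws from $P(\cdot\mid X\in A)$. It is processed in three steps.

\emph{Step 1.} From the first half of the block, keep the draws with $Z=-1$. In each patch, choose among their vectors $\phi(X)$ a basis of their span with maximal volume. Denote the chosen observations by $(x_l,y_l)$. Call a point $x$ of the patch \emph{good} if $\phi(x)=\sum_lc_l(x)\phi(x_l)$ with all $|c_l(x)|\le1$. For good $x$, put $\hat\mu(x)=\sum_lc_l(x)y_l$.

\emph{Step 2.} In the second half, take the lexicographically first pair of indices whose covariates are good and lie in the same bin. Denote these draws by $(X_1,Z_1,Y_1)$ and $(X_2,Z_2,Y_2)$. The block \emph{succeeds} if such a pair exists and $Z_1\ne Z_2$. In that case, label the two draws by their signs and set
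\[
U=\{Y^+-\hat\mu(X^+)\}-\{Y^--\hat\mu(X^-)\}.
\]

\emph{Step 3.} Let $J$ be the least integer with $2^{Jk}\ge\sqrt M$. For $0\le j\le J$, divide the selected bin into $2^{jk}$ equal subcubes. Let $\Phi_j(x)\in\mathbb R^{q2^{jk}}$ list, for each subcube, its indicator times the monomials in coordinates that rescale it to $[0,1]^k$. Let $\Phi(x)$ be the concatenation of $(c_l(x))_l,\Phi_0(x),\dots,\Phi_J(x)$. Set
\[
W=Z_1Z_2\langle\Phi(X_1),\Phi(X_2)\rangle
\]
whenever the pair exists, whether or not the signs differ. Otherwise set $W=0$.

For a given stratum, let $s_A$ be the probability of success, and define
\[
B_A=\E\big[\{U-\Delta(X^+)\}1\{\text{success}\}\big],\qquad V_A=\E W.
\]
The next result bounds the bias $B_A$ by the estimable quantity $V_A$.

\begin{lemma}\label{lem:block}
Under every law in $\cP$, we have $|U|\le C$, $|W|\le C\log n$, $V_A\ge0$ and
\[
|B_A|\le C(M|\Omega_A|)^{\bar a}\Big\{\varrho+(n^{-\bar a}+\varrho M^{1/4})\sqrt{V_A\log n}\Big\}.
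\]
Under every law in $\cP_0$, we also have $B_A=V_A=0$ and $s_A\ge1/4$.
\end{lemma}

From each remaining batch from $P$, form $m_A=\lfloor Np_A/(192qu)\rfloor$ blocks in each stratum. Use one batch to compute the averages $\bar W_A$ of $W$, and set
\[
\hat V=\Big(\sum_Ap_A\bar W_A\Big)_++\frac{C_2\log n}{\sqrt M}.
\]
For each of the other batches $i=1,\dots,I$, abort if some stratum has fewer than $m_A/8$ successes. Otherwise, let $\bar U_A^i$ be the average of $U$ over the successes in $A$, and let $S_A^i$ be the empirical distribution of their points $X^+$.

\subsection{Weighting and Inference}

We now weight the pairs so that they represent $Q$. Each batch corrects the imbalance left by the previous one, so its weights do not depend on its own pairs.

For a vector $v=(v_A)$, let $\|v\|_p=\max_A|v_A|/p_A$. Given probability measures $S_A$ on the strata, let $\corr(v,S)$ be the minimizer of
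\begin{equation}\label{eq:corr}
\sup_{f\in H^\gamma(L)}\Big|\sum_Av_A\{f(x_A)-S_Af\}-\sum_Av'_Af(x_A)\Big|
\quad\text{over }\|v'\|_p\le C_1\delta\|v\|_p,
\end{equation}
with ties broken by least Euclidean norm. Let $Q_N$ be the empirical distribution of the batch from $Q$. Put $v^0_A=Q_N(A)$ and $S_A^0=Q_N(\cdot\mid A)$, taking the point mass at $x_A$ if $Q_N(A)=0$. Define
\[
v^1=v^0-\corr(v^0,S^0),\qquad v^{i+1}=\corr(v^i,S^i)\quad(1\le i\le I),\qquad \hat\vartheta=\sum_{i=1}^I\sum_Av_A^i\bar U_A^i.
\]
We report $[\hat\vartheta-r_0-\hat r,\ \hat\vartheta+r_0+\hat r]\cap[-2,2]$, where
\[
r_0=C_2\big(M^{-1/2}+\Lambda M^{-\bar b}\big),\qquad
\hat r=C_2\Lambda\Big\{\varrho+(n^{-\bar a}+\varrho M^{1/4})\sqrt{\hat V\log n}\Big\}.
\]
The term $\hat r$ is the allowance for compositional changes.

\begin{theorem}\label{thm:upper}
For a sufficiently large $C_2$ and all large $n$, this interval covers $\vartheta$ with probability at least $1-\alpha/4$ under every law in $\cP$. Under every law in $\cP_0$, its expected length is at most
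\begin{equation}\label{eq:length}
CM^{-1/2}+C\Lambda\log n\,\Big\{M^{-\bar b}+(\sqrt M/n^2)^{\bar a}+n^{-\bar a}M^{-1/4}\Big\}.
\end{equation}
If $\hat r$ is omitted, then on $\cP_0$ the coverage is at least $1-\alpha/4$ and the expected length is at most $Cr_0$.
\end{theorem}

The choice $M\asymp n^{\min\{1,\,4a/(a+2b)\}}$ gives the upper bound on $\cL_n$ in Theorem \ref{thm:main}.

\section{Conclusion}

For H\"older levels and trends, bounded outcomes, strict positivity and arbitrary covariate distributions, we found the exponent of the cost of guarding against compositional changes that have not occurred. The cost is polynomial exactly when $\beta<\frac23\min\{\gamma,k/2\}$. Our interval serves to establish this exponent. It uses known smoothness parameters and many sample splits, and we make no claim about efficient constants or finite-sample performance. Determining the factor $n^{o(1)}$ and adapting to unknown smoothness are left open.

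\appendix
\begin{center}\Large\bfseries Appendices\end{center}

Appendix \ref{apx:lower} proves the lower bounds. Appendix \ref{apx:upper} analyzes the interval and deduces Theorem \ref{thm:main}.

\section{Proofs of the Lower Bounds}\label{apx:lower}

Put $\eta=(1-2\alpha)/4$. We use three standard facts.
\begin{enumerate}
\item[T1.] Let $\Pi_0,\Pi_1$ be priors whose $n$-sample mixtures are within $\eta$ in total variation. Suppose $\Pi_0(\psi\ge t+s)\ge1-\eta$ and $\Pi_1(\psi\le t)\ge1-\eta$. If $\mathcal I$ is valid on both supports, its expected length under the $\Pi_0$-mixture is at least $\eta s$. Indeed, under that mixture, $\sup\mathcal I\ge t+s$ has probability at least $1-\alpha-\eta$, and $\inf\mathcal I\le t$ has probability at least $1-\alpha-2\eta$.
\item[T2.] The squared Hellinger distance $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$ is jointly convex and subadditive over products, and $H$ bounds total variation.
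\item[T3.] We may replace the sample by a Poisson process with intensity $\nu p$, where $\nu\ge2n$ may depend on the draw from the prior. Ordering its points at random and keeping the first $n$ produces a sample from $p$, except with probability at most $\Pr\{\mathrm{Poisson}(2n)<n\}=o(1)$.
\end{enumerate}

Encode $(G,D,T)$ by the signs $z=(2G-1,2D-1,2T-1)$, and let $y\in\{-1,1\}$. For $0\le\rho\le1/16$ and $\sigma\in\{-1,1\}^3$, define the probability mass functions
\[
f_\rho(z,y)=\frac{1+\rho z_1z_2z_3y}{16},\qquad
f^\sigma(z,y)=\frac{1+8\rho\sigma_1\sigma_2\sigma_3y}{16}\prod_{j=1}^3\Big(1+\frac{\sigma_jz_j}2\Big).
\]
Under $f_\rho$, the cell is uniform and the triple difference equals $8\rho$. Under $f^\sigma$, the variables $G,D,T,Y$ are independent, every cell has probability at least $1/64$, and all trends vanish. Expanding the product gives
\begin{equation}\label{eq:avg}
\frac18\sum_\sigma f^\sigma=f_\rho .
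\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Here $\theta=4ab/(a+2b)$. For a large constant $\Gamma$, choose powers $M,K$ of $2^k$ such that
\[
M\asymp n^{4a/(a+2b)},\qquad \Gamma n^2/\sqrt M\le K\le2^k\Gamma n^2/\sqrt M.
\]
Then $M\to\infty$, $M=o(n)$ and $M^{-b}\asymp K^{-a}\asymp n^{-\theta}$. Let $\rho=c_0n^{-\theta}$, where the small constant $c_0$ is chosen after $\Gamma$.

\emph{The priors.} Divide $[0,1]^k$ into $M$ equal cubes. In each, place $K/M$ \emph{sites} on a regular grid in the concentric cube of half the side. Group the sites into \emph{clusters} of size $r$ as follows. If $\gamma<k/2$, a cluster consists of the $r=K/M$ sites in one cube. If $\gamma\ge k/2$, each site is a cluster and $r=1$.

Mark each cluster independently with probability $w=rM/(2K)\le1/2$. In a marked cluster, choose one site uniformly and call it \emph{heavy}. With $\lambda=2n/K=o(1)$, give intensity $1+\lambda$ to heavy sites and $\lambda$ to all others. The law of $X$ is proportional to these intensities, whose sum is at least $2n$. The conditional law of $(z,y)$ at each site is as follows.
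\begin{itemize}
\item Under $\Pi_0$, it is $f_\rho$ everywhere.
\item Under $\Pi_1$, it is $f_\rho$ in marked clusters. At every other site it is $f^\sigma$, with an independent uniform $\sigma$ for each site.
\item Under $\Pi_1'$, it is the same as under $\Pi_1$, except that marked clusters receive the uniform law $f_0$.
\end{itemize}
The alternative to $\Pi_0$ is $\Pi_1$ if $\gamma<k/2$, and $\Pi_1'$ if $\gamma\ge k/2$.

\emph{Membership and separation.} Assumption \ref{as:pos} holds for all these laws. The laws under $\Pi_0$ lie in $\cP_0\cap\cP_{\rm pl}$ and have $\psi=8\rho$. Under either alternative, the levels have magnitude at most $8\rho$ at sites separated by at least $K^{-1/k}/2$. Disjoint smooth bumps extend them to functions of $\beta$-H\"older norm at most $C\rho K^a$, which is at most $L$ for small $c_0$.

Under $\Pi_1'$, the mean outcome depends on $X$ alone. These laws lie in $\cP_{\rm pl}$ and have $\psi=0$.

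Under $\Pi_1$ with $\gamma<k/2$, each trend is constant on each cluster, with magnitude at most $2\rho$. Bumps equal to one on the inner cubes extend it with $\gamma$-H\"older norm at most $C\rho M^b\le L$. With probability tending to one, at least $M/3$ clusters are unmarked. Their intensity is then at least $2n/3$, out of a total of at most $3n$. Since $\pi_{1,1,1}\ge1/64$, they carry at least $1/288$ of the treated population. Hence $\psi\le8\rho-\rho/36$.

\emph{Indistinguishability.} By T3, let the site counts be independent Poisson variables with the stated intensities. The mixtures are then products over clusters. For one cluster, the mixture under $\Pi_j$, $j\in\{0,1\}$, is
\[
F_j=(1-w)U_j+wF_*,
\]
where $U_j$ is the law given that the cluster is unmarked and $F_*$ is the common law given that it is marked. Consider three events.

Let $E_0$ be the event that no site has more than one observation. On $E_0$ we have $U_0=U_1$, by \eqref{eq:avg}.

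Let $E_1$ be the event that one site has two observations and all others have at most one. Then $U_0(E_1)\le r\lambda^2$. On $E_1$ we have $dU_1/dU_0\le C$, because only the doubly occupied site contributes to the ratio. Writing $N_x$ for the count at site $x$, we also have on $E_1$
\[
\frac{dF_*}{dU_0}=\frac1r\sum_xe^{-1}\Big(1+\frac1\lambda\Big)^{N_x}\ge\frac1{e\,r\lambda^2}.
\]

The remaining event $E_2$ satisfies $U_j(E_2)\le r\lambda^3+r^2\lambda^4$ for both $j$.

Since $(\sqrt s-\sqrt t)^2\le\min\{(s-t)^2/(s+t),\,|s-t|\}$, it follows that
\[
H^2(F_0,F_1)\le\int_{E_1}\frac{(dU_1-dU_0)^2}{w\,dF_*}+U_0(E_2)+U_1(E_2)\le C\Big(\frac{r^2\lambda^4}{w}+r\lambda^3\Big).
\]
Summing over the $K/r$ clusters bounds the squared Hellinger distance between the $\Pi_0$- and $\Pi_1$-mixtures by
\[
C\Big(\frac{n^4}{K^2M}+\frac{n^3}{K^2}\Big)\le\frac{C}{\Gamma^2},
\]
with an absolute constant $C$.

If $\gamma\ge k/2$, the $\Pi_1$- and $\Pi_1'$-mixtures differ only in the observations at heavy sites. The expected number of these is $(1+\lambda)M/2\le M$. Condition on the prior draws and the counts, and use $H^2(f_\rho,f_0)\le\rho^2$. By T2, the squared distance between these two mixtures is at most $M\rho^2\le Cc_0^2$, because $b=1/2$.

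Take $\Gamma$ large and then $c_0$ small. Both claims follow from T1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ncc}]
For the bound $cn^{-1/2}$, apply T1 and T2 to $f_\rho$ and $f_0$ at a single site, with $\rho$ a small multiple of $n^{-1/2}$.

For the other bound, let $X$ be uniform on a regular grid of $K\asymp n^{1+\xi}$ sites, and fix an integer $m>1/\xi$. The probability that some site has more than $m$ observations is at most $n^{m+1}/K^m=o(1)$. Choose distinct $t_0,\dots,t_m\in[1/8,3/8]$. By invertibility of the Vandermonde matrix, there are $w_0,\dots,w_m$ with
\[
\sum_i|w_i|=1,\qquad \sum_iw_i=w_*>0,\qquad \sum_iw_it_i^j=0\quad(1\le j\le m).
\]
At each site, independently draw $i$ with probability $|w_i|$ and set $\sigma=\operatorname{sign}(w_i)$. Give the groups $(0,0),(0,1),(1,0),(1,1)$ the probabilities $t_i,\ 1/2-t_i,\ 1/4,\ 1/4$. Let $T$ be an independent fair coin. Let $Y\in\{-1,1\}$ have mean zero, except in cell $(0,0,1)$. There its mean is $\rho\sigma$ under $\Pi_0$ and $-\rho\sigma$ under $\Pi_1$. For $\rho$ a small multiple of $K^{-\gamma/k}$, all these laws lie in $\cP_0$.

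For at most $m$ observations at a site, the difference between the two likelihoods is $\sigma$ times a polynomial in $t_i$ of degree at most $m$. This polynomial has no constant term, because a nonzero difference requires an observation in group $(0,0)$. The difference therefore has prior mean zero, and the mixtures are within $o(1)$ in total variation. Finally, $\psi/\rho$ converges in probability to $w_*$ under $\Pi_0$ and to $-w_*$ under $\Pi_1$. Apply T1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:worst}]
Use a regular grid of $K\asymp n^{2/(1+2a)}$ sites of intensity $\lambda=2n/K$, and let $\rho=c_0K^{-a}$. Draw a uniform $\sigma$ at each site. Under $\Pi_1$ use $f^\sigma$, and under $\Pi_0$ use $f_\rho(z,y)\prod_j(1+\sigma_jz_j/2)$. For small $c_0$ both priors are supported on $\cP$, with $\psi=0$ and $\psi=8\rho$, respectively.

The mixtures agree at sites with at most one observation, by \eqref{eq:avg}. For fixed $\sigma$, the two laws of one observation have squared Hellinger distance at most $C\rho^2$. Since $\E[N_x1\{N_x\ge2\}]\le\lambda^2$, T2 bounds the total squared distance by $CK\lambda^2\rho^2\le Cc_0^2$. Apply T1 and T3.
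\end{proof}

\section{Proofs of the Upper Bounds}\label{apx:upper}

By Taylor's theorem, on any cube $\Omega\subset[0,1]^k$ the level $\mu$ is within $C|\Omega|^{\bar a}$ of a polynomial. Likewise, each $f\in H^\gamma(L)$ is within $C|\Omega|^{\bar b}$ on $\Omega$ of a polynomial $f_\Omega$ with $\sup_{[0,1]^k}|f_\Omega|\le C$. Boundaries of cubes are assigned by a fixed rule, so that all subdivisions are partitions.

\begin{proof}[Proof of Lemma \ref{lem:strata}]
Put $K=M\delta$, so that $1\le K\le n^{1-\kappa}$. Let $i_*\le I$ be the least nonnegative integer with $K\delta^{i_*}\le1$.

\emph{Construction.} We run stages $i=0,\dots,i_*$, starting from $R_0=[0,1]^k$. Stage $i$ uses a fresh batch with empirical distribution $P_N$. Divide $[0,1]^k$ into $K_i=\lceil(K\delta^i)^{1/k}\rceil^k$ equal cubes, and note that
\[
K\delta^i\le K_i\le2^kK\delta^{i-1}.
\]
For each cube $\Omega$, let $E=R_i\cap\Omega$. Let $\mathcal F$ be the set of polynomials $f$ satisfying
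\[
\sup_{[0,1]^k}|f|\le n,\qquad P_N(E\cap\{|f|>1\})\le\delta P_N(E)+1/K.
\]
This set is compact and contains a neighborhood of zero. Choose $f_1,\dots,f_q\in\mathcal F$ whose coefficient matrix has maximal absolute determinant. By Cramer's rule, every member of $\mathcal F$ has coordinates in $[-1,1]$ in this basis.

Divide $[-1,1]^q$ into at most $C\delta^{-2q}$ boxes of side at most $\delta^2$, and take their preimages in $E$ under $(f_1,\dots,f_q)$. Each preimage $A$ with $P_N(A)\ge1/K$ becomes a stratum. Set $p_A=P_N(A)$ and $\Omega_A=\Omega$, and let $x_A$ be the first point of the batch in $A$. Obtain $R_{i+1}$ by removing all new strata from $R_i$.

\emph{Part (i).} We use the relative deviation inequalities for VC classes \cite[Theorem 5.1]{bbl}. For a class of bounded VC dimension, they give, with probability at least $1-1/n$,
\[
P(S)\le2P_N(S)+C\frac{\log n}N,\qquad P_N(S)\le2P(S)+C\frac{\log n}N
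\]
for all sets $S$ in the class. Condition on the earlier stages, so that $R_i$ is fixed. Every set considered at stage $i$ is the intersection of $R_i$ with a set defined by a bounded number of polynomial inequalities of bounded degree. Such sets form a class of bounded VC dimension. Thus, for large $n$ and with probability at least $1-C/n$, at every stage all of them satisfy
\begin{equation}\label{eq:vc}
P(S)\le2P_N(S)+\frac1{4K},\qquad P_N(S)\le2P(S)+\frac1{4K}.
\end{equation}
Together with $p_A\ge1/K$, this gives (i). In particular, $\sum_Ap_A\le3$.

\emph{Part (ii).} A point of $E$ that is left uncovered either has $|f_l|>1$ for some $l$, or lies in a preimage of empirical mass below $1/K$. By \eqref{eq:vc}, these points have mass at most $4q\delta P(E)+C\delta^{-2q}/K$. Summing over cubes gives
\[
P(R_{i+1})\le4q\delta P(R_i)+C\delta^{i-1-2q}.
\]
The number of stages is bounded, so induction yields $P(R_i)\le C\delta^{i-2q-2}$. Since $\delta^{i_*}\le1/K$, the final uncovered mass is at most $C\delta^{-2q-2}/K=C\Lambda/M$. The strata of stage $i$ contribute at most $3P(R_i)/K_i\le C\Lambda/M$ to $\sum_Ap_A|\Omega_A|$.

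\emph{Part (iii).} Fix $f\in H^\gamma(L)$ and a set $E=R_i\cap\Omega$ in which a stratum is created. Put
\[
s=\frac4\delta\,\E_P[|f_\Omega(X)|\mid X\in E]+\frac Cn,
\]
where $C$ bounds $|f_\Omega|$ on $[0,1]^k$. Markov's inequality gives $P(E\cap\{|f_\Omega|>s\})\le\delta P(E)/4$. Applying \eqref{eq:vc} twice shows that $f_\Omega/s\in\mathcal F$. Hence each stratum $A$ created in $E$ has $\osc_Af_\Omega\le q\delta^2s$, and
\[
\osc_Af\le C\delta\,\E_P[|f(X)|\mid X\in E]+C|\Omega|^{\bar b}+C/n.
\]
Multiply by $p_A\le3P(A)$ and sum over strata and stages. By (ii) and Jensen's inequality,
\[
\sum_Ap_A\osc_Af\le C\delta\,P|f|+C\Lambda M^{-\bar b}.
\]
On the other hand, (i) and (ii) give
\[
P|f|\le3\sum_Ap_A\{|f(x_A)|+\osc_Af\}+C\Lambda/M.
\]
Substitute this bound. Since $\delta\to0$, the oscillation term on the right can be absorbed on the left.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
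We have $|\hat\mu|\le q$ at good points and $\|\Phi\|^2\le q(J+2)$. This proves the bounds on $U$ and $W$.

\emph{An expression for the bias.} For good $x$, let $e(x)=\mu(x)-\sum_lc_l(x)\mu(x_l)$. No selection depends on the outcomes. By \eqref{eq:basic}, given all covariates and signs in a successful block, $U-\Delta(X^+)$ has mean $e(X^+)-e(X^-)$.

Now condition on the covariates and signs of the first half. For each draw in the second half, condition on whether it is good and, if so, on its bin. This determines the selected indices. The two selected draws are then i.i.d.\ from $P$ conditioned on the good part of $A$ in their bin. Write $\E_*$ for expectation under this law, and let $\mathcal E$ be the event that a pair exists. Then
\begin{align*}
B_A&=\E\big[1_{\mathcal E}\tfrac12(Z_1-Z_2)\{e(X_1)-e(X_2)\}\big]
=\E\big[1_{\mathcal E}\{\E_*[Ze(X)]-\E_*[Z]\,\E_*[e(X)]\}\big],\\
V_A&=\E\big[1_{\mathcal E}\|\E_*[Z\Phi(X)]\|^2\big]\ge0.
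\end{align*}
Under Assumption \ref{as:ncc}, $Z$ is a fair sign independent of $X$ under $\E_*$, and both quantities vanish.

\emph{Bounding the bias.} Put $\omega_1=(|\Omega_A|/u)^{\bar a}$ and $\omega_2=(|\Omega_A|/u^2)^{\bar a}$. Let $t$ be the polynomial approximation of $\mu$ on the selected patch. Let $t_j$ be its piecewise polynomial approximation on the $2^{jk}$ subcubes of the selected bin. The errors are at most $C\omega_1$ and $C\omega_22^{-jk\bar a}$, respectively. For good $x$ we have $t(x)=\sum_lc_l(x)t(x_l)$. Hence $|e|\le C\omega_1$ on the good part of the bin, and there
\[
e=-\sum_l(\mu-t)(x_l)\,c_l+(t_0-t)+\sum_{j=1}^J(t_j-t_{j-1})+(\mu-t_J).
\]
In rescaled coordinates, the coefficients of a polynomial are bounded by a constant times its supremum on the cube. The first two terms therefore have coefficient vectors of norm at most $C\omega_1$. The term $t_j-t_{j-1}$ equals $\langle w_j,\Phi_j\rangle$, where
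\[
\|w_j\|\le C\omega_22^{jk(1/2-\bar a)}\le C\omega_2M^{1/4-\bar a/2}.
\]
Thus there is a vector $w$, fixed by the conditioning, with
\[
|e-\langle w,\Phi\rangle|\le C\omega_2M^{-\bar a/2},\qquad
\|w\|\le C\sqrt{\log n}\,\big(\omega_1+\omega_2M^{1/4-\bar a/2}\big).
\]
One coordinate of $\Phi$ is the constant $1$, so $|\E_*Z|\le\|\E_*[Z\Phi]\|$. Cauchy--Schwarz and Jensen's inequality now give
\[
|B_A|\le C\omega_2M^{-\bar a/2}+C\big(\omega_1+\omega_2M^{1/4-\bar a/2}\big)\sqrt{V_A\log n}.
\]
This is the stated bound, because $\omega_1=(M|\Omega_A|)^{\bar a}n^{-\bar a}$ and $\omega_2M^{-\bar a/2}=(M|\Omega_A|)^{\bar a}\varrho$.

\emph{Probability of success.} Suppose Assumption \ref{as:ncc} holds. Step 1 keeps $m\sim\mathrm{Binomial}(16qu,1/2)$ covariates, which are i.i.d.\ from $P(\cdot\mid A)$ given $m$. Add one more independent point. If it is not good, then it either enlarges the span in its patch or can be exchanged into the basis to increase the volume strictly. In both cases it belongs to every maximum-volume basis of its patch in the enlarged sample. At most $qu$ of the $m+1$ points have this property. By exchangeability, the expected $P(\cdot\mid A)$-mass of points that are not good is at most
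\[
qu\,\E[1/(m+1)]\le1/8.
\]
So the good set has mass at least $1/2$ with probability at least $3/4$.

On that event, Hoeffding's inequality shows that the second half contains at least $4u$ good points with probability at least $1-e^{-2}$. There are $u^2$ bins, and the uniform distribution maximizes the probability of no collision, by Maclaurin's inequality. Thus $4u$ good points lie in distinct bins with probability at most $\exp\{-4u(4u-1)/(2u^2)\}\le e^{-6}$. The selected signs differ with probability $1/2$. Therefore
\[
s_A\ge\tfrac38(1-e^{-2})(1-e^{-6})>1/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Preliminaries.} Except with exponentially small probability, each cell contains at least $\epsilon^2n/2$ observations, which suffices to form the batches. Condition on strata satisfying Lemma \ref{lem:strata}. There are at most $3n$ of them, and $m_A\asymp Mp_A\ge n^\kappa$. By Chernoff bounds and \eqref{eq:basic}, except with probability $C/n$, each remaining batch from $P$ has at least $Np_A/6$ observations in every $A$, and
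\begin{equation}\label{eq:QN}
\|v^0\|_p\le C,\qquad Q_N\big((\textstyle\bigcup A)^c\big)\le C\Lambda/M.
\end{equation}
All blocks can then be formed. We may therefore analyze a procedure that draws fresh observations whenever it would run out, so that the blocks are independent with the laws of Section \ref{sec:upper}. We also condition on a batch from $Q$ satisfying \eqref{eq:QN} when analyzing the blocks. The excluded events change coverage and expected length by at most $C/n$.

\emph{Balance.} The class $H^\gamma(L)$ is symmetric, so the absolute value in \eqref{eq:corr} can be dropped. The objective is then affine in $v'$ and linear in $f$. The set of $v'$ is compact and convex, and $H^\gamma(L)$ is convex. By the minimax theorem, the minimum in \eqref{eq:corr} equals
\[
\sup_{f\in H^\gamma(L)}\Big[\sum_Av_A\{f(x_A)-S_Af\}-C_1\delta\|v\|_p\sum_Ap_A|f(x_A)|\Big]\le C\|v\|_p\Lambda M^{-\bar b}.
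\]
The inequality uses $|f(x_A)-S_Af|\le\osc_Af$ and Lemma \ref{lem:strata}(iii). It holds for every choice of the measures $S_A$.

The recursion gives $\|v^i\|_p\le C\delta^{i-1}$ for $1\le i\le I+1$. Up to errors of at most $C\Lambda M^{-\bar b}$, we thus have
\[
Q_N\Delta=\sum_Av_A^1\Delta(x_A),\qquad
\sum_Av_A^i\Delta(x_A)=\sum_Av_A^iS_A^i\Delta+\sum_Av_A^{i+1}\Delta(x_A).
\]
Telescoping, and using $\delta^I\le1/n$, shows that whenever the procedure does not abort,
\begin{equation}\label{eq:balance}
\Big|\sum_{i=1}^I\sum_Av_A^iS_A^i\Delta-Q_N\Delta\Big|\le C\Lambda M^{-\bar b}.
\end{equation}

\emph{Coverage.} Suppose first that $s_A<1/16$ for some $A$. By Hoeffding's inequality, the procedure then aborts with probability at least $1-e^{-cn^\kappa}$, and $[-2,2]$ covers $\vartheta$.

Suppose now that all $s_A\ge1/16$. If the procedure does not abort,
\[
\hat\vartheta-\vartheta=(Q_N-Q)\Delta+\Big(\sum_{i,A}v_A^iS_A^i\Delta-Q_N\Delta\Big)+\sum_{i=1}^I\zeta_i+\sum_{i,A}v_A^i\frac{B_A}{s_A},
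\]
where
\[
\zeta_i=\sum_Av_A^i\big(\bar U_A^i-S_A^i\Delta-B_A/s_A\big).
\]
Set $\zeta_i=0$ if the procedure has aborted by batch $i$. Condition on the earlier batches and on the success indicators in batch $i$. The weights $v^i$ are then fixed. The successful blocks are independent, and in each of them $U-\Delta(X^+)$ is bounded and has mean $B_A/s_A$. Hence
\[
\E\zeta_i^2\le C\sum_Ap_A^2/m_A\le C/M.
\]
Also $\E\{(Q_N-Q)\Delta\}^2\le C/n$. By Chebyshev's inequality and \eqref{eq:balance}, the first three terms in the decomposition sum to at most $r_0$ in absolute value with probability at least $1-\alpha/12$, provided $C_2$ is large. On $\cP_0$ the fourth term vanishes, which proves coverage there without $\hat r$.

For the fourth term in general, put $V=\sum_Ap_AV_A$. Since $2\bar a\le1$, Lemma \ref{lem:strata}(ii) and Jensen's inequality give $\sum_Ap_A(M|\Omega_A|)^{2\bar a}\le C\Lambda$. By Lemma \ref{lem:block} and Cauchy--Schwarz,
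\[
\Big|\sum_{i,A}v_A^i\frac{B_A}{s_A}\Big|\le C\sum_Ap_A|B_A|\le C\Lambda\Big\{\varrho+(n^{-\bar a}+\varrho M^{1/4})\sqrt{V\log n}\Big\}.
\]
The statistic $\sum_Ap_A\bar W_A$ has mean $V$ and variance at most $C(\log n)^2/M$. For large $C_2$, we therefore have $V\le\hat V$ with probability at least $1-\alpha/12$. On that event the fourth term is at most $\hat r$ in absolute value. The total probability of noncoverage is at most $\alpha/6+C/n\le\alpha/4$.

\emph{Length.} On $\cP_0$, all $s_A\ge1/4$, so the probability of aborting is at most $C/n$. Also $V=0$, so $\E\hat V\le C\log n/\sqrt M$. By Jensen's inequality, $\E\sqrt{\hat V\log n}\le CM^{-1/4}\log n$. Substituting into $2(r_0+\hat r)$ gives \eqref{eq:length}, and omitting $\hat r$ gives the bound $Cr_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds follow from Theorem \ref{thm:lower}, Proposition \ref{prop:ncc} and $\cL_n\ge\cL_n^{\rm ncc}$.

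For the upper bounds, note that $q$ does not depend on $\kappa$. Hence $\Lambda\log n$ is bounded by an arbitrarily small power of $n$ when $\kappa$ is small. The last statement of Theorem \ref{thm:upper}, with $u=1$, gives $\cL_n^{\rm ncc}\le n^{-b+o(1)}$.

Suppose $a\ge2b/3$, so that also $\bar a\ge2b/3$. Take $u=1$. Since $\bar a+1/4\ge3\bar a/2$, the bound \eqref{eq:length} is at most
\[
Cn^{-1/2}+C\Lambda\log n\,\big(n^{-\bar b}+n^{-3\bar a/2}\big).
\]
This gives the exponent $b$. If $\gamma>k/2$ and $\beta>k/3$, then both $\bar b$ and $3\bar a/2$ exceed $1/2$, and the bound is $O(n^{-1/2})$ for small $\kappa$.

Suppose $a<2b/3$, so that $\bar a=a$. Take $\kappa<4a/(a+2b)$ and choose $u$ with $M\asymp n^{4a/(a+2b)}$. Then $M^{-b}\asymp(\sqrt M/n^2)^a\asymp n^{-\theta}$. The terms $M^{-1/2}$ and $M^{-\bar b}$ are at most $M^{-b}$. Finally, because $2b\le1$,
\[
n^{-a}M^{-1/4}\asymp M^{-(a+2b+1)/4}\le M^{-b}.
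\]
Hence $\cL_n\le C\Lambda(\log n)\,n^{-\theta}$, and letting $\kappa$ decrease to zero completes the proof.
\end{proof}

\end{document}
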